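# Quantum Kernel Models Generalize up to a Fourth-Root Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernels on many qubits often fail to generalize unless the inputs are scaled down by a bandwidth parameter $c$. For an unentangled encoding of $n$ features, Canatar et al. used the replica method to predict that $c\asymp n^{-1/2}$ lets degree-$\ell$ targets be learned from about $n^\ell$ samples. They also argued that no larger order of $c$ permits generalization. We prove the learning guarantee for every nondegenerate local encoding, entangling ones included. By normalizing the kernel features, we extend it to all $c=O(n^{-1/4})$ with the same number of samples. The exponent $1/4$ is optimal. Beyond it, we determine the logarithm of the sample complexity, including its leading constant, in terms of the quantum Fisher information. The lower bound holds for every choice of kernel coefficients and applies even to classification. All results assume exact kernel values.

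## 1 Introduction

A quantum kernel method maps each input to a quantum state and learns from the overlaps of these states. With many qubits the overlaps tend to be exponentially small, and kernel ridge regression (KRR) then needs exponentially many samples (Huang et al., 2021; Kübler et al., 2021). Shaydulin and Wild (2022) found numerically that multiplying the inputs by a small factor $c$ repairs this.

Canatar et al. (2023) explained the effect for the product kernel
$$k(x,z)=\prod_{i=1}^n\cos^2\big(c(x_i-z_i)/2\big).\tag{1}$$
With $c\asymp n^{-1/2}$, their replica calculation predicts learning in stages: once the sample size $P$ is much larger than $n^\ell$, only the part of the target above degree $\ell$ remains as error. Writing $c\asymp n^{-\alpha}$, they conclude from the size of the top eigenvalue that generalization requires $\alpha\ge1/2$. For entangling encodings their evidence is numerical.

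We improve this result in three ways.

1. We prove the stagewise guarantee for local entangling encodings. These include the Hamiltonian evolution kernel that Canatar et al. studied numerically.
2. We show that $P\gg n^\ell$ samples suffice for every $\alpha\ge1/4$. The condition $\alpha\ge1/2$ is therefore a limitation of the squared error of KRR, and other estimators with the same kernel escape it.
3. For $0<\alpha<1/4$ we prove matching upper and lower bounds on $\log P$. For kernel (1), the threshold is $\log P=(1+o(1))\pi^4nc^4/72$.

The two exponents have different sources. A typical value of $\log k(x,z)$ has size $nc^2$, but most of it is a function of $x$ plus a function of $z$, which rescaling removes. The part that couples $x$ to $z$ has variance of order $nc^4$, and this variance decides whether learning is possible.

## 2 Background

Inputs are uniform on $[-\pi,\pi]^n$, so each coordinate has variance $\sigma^2=\pi^2/3$. The training set consists of $P$ independent copies $(x^\mu,y^\mu)$ of $(x,y)$, where $\mathbb Ey^4=O(1)$. The target is $\bar f(x)=\mathbb E[y\mid x]$. The generalization error of $\hat f$ is $E_g=\mathbb E\|\hat f-\bar f\|_2^2$.

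Limits are taken as $n\to\infty$, targets may depend on $n$, and $a\ll b$ means $a/b\to0$. We always assume $n^{-\alpha_1}\le c\le n^{-\alpha_0}$ for some fixed $\alpha_0,\alpha_1>0$. Constants $C$ do not depend on $n$, $c$ or $P$.

**Learning with kernels.** A *kernel machine* is a predictor
$$\hat f(x)=\omega(x)\sum_{\mu=1}^Pb_\mu k(x,x^\mu),\qquad \omega\ge0,$$
where $b$ and $\omega$ may depend on the data in any way. KRR is the case $\omega=1$, $b=(K+\lambda)^{-1}y$, with $K$ the Gram matrix.

We also use the following *normalized estimator with $m$ centers*. The first $m$ inputs define features
$$\varphi_j(x)=\frac{k(x,x^j)/k(0,x^j)}{\sum_{l\le m}k(x,x^l)/k(0,x^l)},\qquad j\le m.\tag{2}$$
Clip the labels of the other $P-m$ samples at $\pm(P/m)^{1/4}$, and let $\hat w$ be the minimum-norm least-squares fit to them. With $\Sigma=\sum_{\mu>m}\varphi(x^\mu)\varphi(x^\mu)^\top$ and $\varphi=\varphi(x)$, predict
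$$\hat f(x)=\big(1-\varphi^\top(\Sigma+\varphi\varphi^\top)^+\varphi\big)^2\,\hat w^\top\varphi .$$
This is a kernel machine. It applies the estimator of Forster and Warmuth (2002) to normalized radial features in the style of Moody and Darken (1989).

**Local quantum encodings.** Fix an integer $r$. A *local encoding* is an ordered product of gates applied to a product state:
$$|\psi(u)\rangle=\prod_g e^{-i\vartheta_g(u)A_g}|\Omega\rangle,\qquad k(x,z)=|\langle\psi(cx)|\psi(cz)\rangle|^2 .$$
Each $A_g$ is Hermitian, has norm at most $r$, and acts on at most $r$ qubits. Each $\vartheta_g$ is a monomial of degree between $1$ and $r$. Each qubit and each coordinate occurs in at most $r$ gates. The order of the gates is arbitrary.

Two coordinates are adjacent if they occur in one gate, or in two gates that share a qubit. Distances between coordinates refer to this bounded-degree graph.

Define a symmetric matrix $F$ and a number $V$ by
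$$t^\top Ft=2\operatorname{Var}_\Omega\Big(\sum_{g:\deg\vartheta_g=1}\vartheta_g(t)A_g\Big),\qquad V=\sigma^4c^4\operatorname{Tr}F^2 .$$
Thus $2F$ is the quantum Fisher information matrix at the origin. We assume the encoding is *nondegenerate*: for a fixed $\gamma>0$ there is a set $I$ of at least $\gamma n$ coordinates with $F\succeq\gamma\Pi_I$, where $\Pi_I$ is the coordinate projection. Then $V\asymp nc^4$.

Three examples satisfy these assumptions.

- **Product kernel.** Here $F=\frac12\mathbb 1$ and $V=\pi^4nc^4/36$.
- **IQP encoding with couplings on a bounded-degree graph.** The Hadamard gates turn the first layer into $X$ and $XX$ rotations acting on $|0\rangle^{\otimes n}$. This gives $F=2\cdot\mathbb 1$.
- **Hamiltonian evolution.** Here $\vartheta_j=u_j$, $A_j=2\,\mathrm{SWAP}_{j,j+1}-1$ and $\Omega=\bigotimes_j\psi_j$. Put $\delta_j=1-|\langle\psi_j|\psi_{j+1}\rangle|^2$. Only $A_j$ can flip both qubits $j$ and $j+1$ to their orthogonal states, and it does so with amplitude of modulus $2\delta_j$. Hence $F\succeq8\operatorname{diag}(\delta_j^2)$. For Haar-random $\psi_j$ the $\delta_j$ are independent and uniform on $[0,1]$. With high probability, $I$ can then contain any fixed fraction below one of the coordinates.

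## 3 Motivating example: generalization with a vanishing spectrum

When $\alpha<1/2$, the top eigenvalue of kernel (1) is smaller than every inverse polynomial, and KRR outputs almost zero. Its sign can nevertheless be correct.

**Proposition 1.** *Take kernel (1) with $c=n^{-\alpha}$, $1/4\le\alpha<1/2$, $P=n^2$ and $y=\operatorname{sign}x_1$. For any $\lambda\ge0$, KRR satisfies $\|\hat f\|_2\to0$ in probability, yet $\Pr(\operatorname{sign}\hat f(x)\ne y)\to0$.*

*Proof.* For small $c$ we have $k(x,z)\le e^{-c^2|x-z|^2/4}$, and hence $\|k(\cdot,z)\|_2^2\le e^{-nc^2}$ for all $z$. By Hoeffding's inequality, with probability tending to one all pairs of training inputs are at squared distance at least $4n$. Then $\tilde b=(1+\lambda)(K+\lambda)^{-1}y$ satisfies $\tilde b_\mu=y^\mu+O(Pe^{-nc^2})$. This gives the first claim.

Now fix $x$ and put $\varrho(z)=k(x,z)/\mathbb E_zk(x,z)$. This is a product of $n$ independent factors $1+O(c^2)$ of mean one, so $\mathbb E\varrho^2\le e^{Cnc^4}=O(1)$. Expanding the first factor gives $\mathbb E[\varrho(z)\operatorname{sign}z_1]=\pi c^2x_1/4+O(c^4)$. By Chebyshev's inequality,
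$$\frac1P\sum_\mu\tilde b_\mu\varrho(x^\mu)=\frac{\pi c^2}{4}x_1+O(c^4)+O_{\Pr}(1/n).$$
The left side is a positive multiple of $\hat f(x)$, and $c^2\gg1/n$. ∎

The quantity that had to stay bounded was $nc^4$. We now show that it governs all local encodings.

## 4 Effect of bandwidth on sample complexity

### 4.1 Learning stages for local encodings

Fix any sequence $R_n\to\infty$, however slow. Let $\mathcal P_\ell$ be the span of the monomials $x^S=\prod_{i\in S}x_i$, where $S\subseteq I$, $|S|\le\ell$, and the points of $S$ are at mutual distance greater than $R_n$. If $R_n=o(\log n)$, its dimension is $(1+o(1))|I|^\ell/\ell!$. This is asymptotically the dimension of the space of all polynomials of degree at most $\ell$ in the variables of $I$.

For the product kernel we use a larger space: $\mathcal P_\ell$ is spanned by all monomials of degree at most $\ell$ with no exponent above two. The single-qubit eigenfunctions tend to multiples of $1$, $x$ and $x^2-\sigma^2$ as $c\to0$. So this space corresponds to the modes of order at most $\ell$ in Canatar et al. (2023).

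**Theorem 1.** *Fix $\ell\ge1$, $\varepsilon>0$ and a nondegenerate local encoding. There is a constant $C$ such that*
$$E_g\le\min_{q\in\mathcal P_\ell}\|\bar f-q\|_2^2+o(1)$$
*in each of the following cases.*

*(a) $nc^2=O(1)$, and $\hat f$ is KRR with $1\ll\lambda\ll Pc^{2\ell}$.*

*(b) $nc^4=O(1)$, and $\hat f$ is the normalized estimator with $n^\ell\ll m\ll P$.*

*(c) $nc^4\ge1$, and $\hat f$ is the normalized estimator with $n^Ce^{(1+\varepsilon)V/2}\le m\ll P$.*

At $c\asymp n^{-1/2}$, part (a) applies whenever $P\gg n^\ell$, so it extends the predicted guarantee for KRR to entangling circuits. Part (b) keeps this sample size up to $c\asymp n^{-1/4}$.

The order $n^\ell$ is optimal for both estimators. Their outputs lie in a space of dimension at most $P$ that does not depend on the labels. By Bessel's inequality, their average error over an orthonormal basis of $\mathcal P_\ell$ is at least $1-P/\dim\mathcal P_\ell$ (see Hsu, 2025).

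Theorem 1 is proved in Appendices A–C. The proof inverts the kernel directly on polynomials and does not diagonalize it.

### 4.2 The threshold is sharp

For $b\in\mathbb R^P$, write $h_b(x)=\operatorname{sign}\sum_\mu b_\mu k(x,x^\mu)$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and a nondegenerate local encoding. Suppose $V\to\infty$ and $\log P\le(1-\varepsilon)V/2$. Let $f$ be independent of the training set, with $\|f\|_2\le1$. Assume that either*

*(i) $\log P\ll\sqrt n$, or*

*(ii) $f$ depends on $o(c^{-4})$ coordinates.*

*Then*
$$\mathbb E\sup_{b\in\mathbb R^P}\big|\operatorname{Cov}_x(f,h_b)\big|\to0 .$$

The supremum is inside the expectation, so the coefficients may be chosen with full knowledge of $f$. For a balanced $\pm1$-valued target satisfying these conditions, every kernel machine has accuracy at most $1/2+o(1)$.

**Corollary 3.** *Kernel machines achieve $E_g\to0$ on all targets in $\mathcal P_\ell$ with polynomially many samples if and only if $c=O((\log n/n)^{1/4})$. If $nc^4\gg\log n$, the necessary and sufficient sample size satisfies*
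$$\log P=(1+o(1))\,\tfrac12\sigma^4c^4\operatorname{Tr}F^2 .$$

*Proof.* Sufficiency follows from Theorem 1(b) and (c). For necessity, take $\bar f=x_i$ with $i\in I$. If $E_g\to0$, then $h_b=\operatorname{sign}x_i$ with probability tending to one. Theorem 2(ii) excludes this along any subsequence on which $V\to\infty$ and $\log P\le(1-\varepsilon)V/2$. ∎

If $\alpha>1/8$, then $V\ll\sqrt n$ and condition (i) is automatic, so the lower bound applies to every target. Below $1/8$ this fails, and the scale $\sqrt n$ in (i) is optimal up to a logarithm.

**Proposition 4.** *Take kernel (1) with $c=n^{-\alpha}$ and $0<\alpha<1/8$. Let $J=\lceil\sqrt n\rceil$ and $P\ge n^{3J}$. There are coefficients $b$, depending on the training inputs, such that $\Pr\big(h_b(x)\ne\operatorname{sign}(x_1+\dots+x_J)\big)\to0$.*

Theorem 2 and Proposition 4 are proved in Appendices D and E.

## 5 Related Work

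Kübler et al. (2021) bound the squared error of KRR from below when the top eigenvalue is small. Canatar et al. (2023) derive the condition $\alpha\ge1/2$ from this bound. Our results are consistent with the bound, but show that it extends neither to other estimators nor to classification error. Muthukumar et al. (2021) established that classification can succeed where regression fails in overparameterized linear models.

Slattery et al. (2023) and Flórez-Ablan et al. (2025) find that tuned quantum kernels resemble classical ones. Kamisoyama et al. (2026) study double descent in quantum KRR. Rigorous learning stages for classical kernels and random features are due to Ghorbani et al. (2021) and Mei et al. (2022). Misiakiewicz and Saeed (2024) justify replica-type formulas under concentration assumptions on the eigenfunctions, and Zhou et al. (2026) obtain rates for product kernels. In view of this work, we claim no novelty for the product-kernel case of Theorem 1(a). To our knowledge, the entangling case, parts (b) and (c), and Theorem 2 are new.

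The closest precedents for the threshold are Zavatone-Veth and Pehlevan (2024) and Biroli and Mézard (2024). They treat kernel smoothing and kernel density estimation as random energy models, with prescribed coefficients and a sample size exponential in the dimension. We borrow their picture of a phase in which a few terms dominate the kernel sum. Theorem 2 must additionally handle arbitrary signed coefficients chosen after the data are seen.

Several proof devices come from elsewhere. The cluster expansion for circuits near the identity follows Mann and Minko (2024). The leave-one-out bound is that of Zhang (2003). Theorem 1(b) uses least-squares control variates (see Portier and Segers, 2019), and Theorem 1(c) uses the truncation argument of Chatterjee and Diaconis (2018). Controlling Gibbs weights through integration by parts is standard for spin glasses (Talagrand, 2011).

## 6 Discussion

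For local encodings, the statistical limit on the bandwidth is $c\asymp(\log n/n)^{1/4}$. Past this point the circuit affects the leading order of $\log P$ only through $\operatorname{Tr}F^2$.

The scale $n^{-1/2}$ still matters on hardware. When $nc^2\gg\log n$, typical kernel values are too small to resolve with polynomially many measurements (compare Thanasilp et al., 2024). For our encodings they can instead be approximated classically, to small relative error, in polynomial time (Mann and Minko, 2024, Theorem 11). We therefore claim no quantum advantage.

Our theorems do not cover the IQP encoding with all-to-all couplings, and Theorem 2 does not cover machines with an added intercept. Theorem 1 bounds the error after each learning stage. It does not describe the learning curve at $P\asymp n^\ell$.

## Appendix A: The Logarithm of a Local Kernel

**Lemma A.** *On a polydisc of constant radius, $\log|\langle\psi(u)|\psi(v)\rangle|^2$ extends to a power series $\sum_{s\ge2}L_s(u,v)$, with $L_s$ homogeneous of degree $s$ and $L_2=-\frac12(u-v)^\top F(u-v)$. The indices in each monomial of $L_s$ are within mutual distance $s$. For each $i$, the monomials of $L_s$ containing $u_i$ or $v_i$ have total absolute coefficient at most $C^s$.*

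*Proof.* We use the theorem of Kotecký and Preiss (1986) in the following form. On a graph of maximum degree $\Delta$, let $w(\Gamma)$ be weights on vertex sets that factor over connected components and satisfy $|w(\Gamma)|\le\eta^{|\Gamma|}$, with $\eta\le\eta_0(\Delta)$. Then
$$\log\sum_\Gamma w(\Gamma)=\sum_{\Gamma\text{ connected}}\Phi_\Gamma,\qquad|\Phi_\Gamma|\le(\eta/\eta_0)^{|\Gamma|},$$
where $\Phi_\Gamma$ is holomorphic in the weights of the connected subsets of $\Gamma$. This is their criterion with $a(\Gamma)=|\Gamma|$ and $d(\Gamma)=|\Gamma|\log(\eta_0/\eta)$, with clusters grouped by their union.

The overlap $\mathcal O(u,v)=\langle\psi(u)|\psi(v)\rangle$ is the expectation in $\Omega$ of a product of factors $e^{i\vartheta_g(u)A_g}$ and $e^{-i\vartheta_g(v)A_g}$. This formula also defines it for complex $u,v$. Write each factor as $\mathbb 1+E$, where $\|E\|\le C\|(u,v)\|_\infty$ on the unit polydisc. Join two factors if they share a qubit, and expand the product. The resulting weights factor over components because $\Omega$ is a product state.

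So $|\Phi_\Gamma|\le(\|(u,v)\|_\infty/\rho)^{|\Gamma|}$ on a polydisc of constant radius $\rho$. Only sets with $|\Gamma|\le s$ therefore contribute in degree $s$. Each of them involves $O(s)$ variables, within mutual distance $s$, and at most $C^s$ of them involve a given index. There are at most $C^s$ monomials of degree $s$ in $O(s)$ variables, and Cauchy's estimate bounds each coefficient by $\rho^{-s}$.

Finally, the squared overlap is $\mathcal O(u,v)\mathcal O(v,u)$. Expanding it to second order gives $L_2$. ∎

In particular $k>0$ for large $n$, so (2) is well defined. Also, $F$ has bounded absolute row sums, and $F_{ij}=0$ at distance greater than two. Put
$$\Psi(x,z)=\log\frac{k(x,z)}{k(x,0)k(0,z)} .$$
This is the sum of the monomials that contain both $x$ and $z$. Uniformly on the cube,
$$\partial_{x_i}\Psi=c^2(Fz)_i+O(c^3),\quad\partial_{z_i}\Psi=c^2(Fx)_i+O(c^3),\quad\partial_{x_i}^2\Psi=O(c^3).\tag{3}$$
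Moreover,
$$\text{the matrix }\big(\sup|\partial_{x_i}\partial_{z_j}\Psi|\big)_{ij}\text{ has row and column sums }O(c^2).\tag{4}$$

We repeatedly use McDiarmid's inequality: a function of independent variables that changes by at most $d_i$ with the $i$th variable is sub-Gaussian about its mean, with variance proxy $\sum_i d_i^2/4$.

## Appendix B: Inverting the Kernel on Polynomials

Let $\nu_x$ be the law with density $\varrho_x(z)=e^{\Psi(x,z)}/\mathbb E_ze^{\Psi(x,z)}$ relative to the uniform law. Conditioning on all coordinates but $z_i$ and using (3) gives
$$\mathbb E_{\nu_x}z_i=\sigma^2c^2(Fx)_i+O(c^3).\tag{5}$$

**Lemma B1.** *Fix an integer $D\ge2$. Let $B$ be a set of $O(1)$ indices and $\zeta=O(1)$ a function of $(x_B,z_B)$. There is a function $w(x)=O(1)$, depending only on indices within distance $D^2$ of $B$, such that uniformly*
$$\mathbb E_{\nu_x}\big[\zeta\mid z_j:\operatorname{dist}(j,B)>D^2\big]=w(x)+O(c^D).$$

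*Proof.* Given $z$ outside $B$, the density of $z_B$ is proportional to $e^{\Psi_B}$, where $\Psi_B=O(c^2)$ collects the monomials containing a variable of $z_B$. Dropping those of degree above $D$ costs $O(c^D)$. The rest involve only the $D$-neighborhood $B'$ of $B$. Hence
$$\mathbb E_{\nu_x}[\zeta\mid z_{B^c}]=\mathbb E_z\zeta+c^2\zeta'+O(c^D),$$
where $\zeta'=O(1)$ is a function of $(x_{B'},z_{B'})$, and $\mathbb E_z\zeta$ depends only on $x_B$. Repeat with $\zeta'$ and $B'$, using the tower property. After $D$ rounds the remaining term is $O(c^D)$. ∎

**Lemma B2.** *Fix $\delta>0$, and let $q\in\mathcal P_\ell$ have $\|q\|_2=O(1)$. There is a polynomial $\beta$ of degree at most $\ell$ such that $\tilde q(x)=\mathbb E_{\nu_x}\beta$ satisfies*
$$\|\tilde q-q\|_2\le\delta+o(1),\qquad\|\beta\|_2\le C_\delta(c^{-2}+c\sqrt n)^\ell .$$

*Proof.* Write $q=\sum_Sq_Sx^S$, so that $\sum q_S^2=O(1)$.

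*Step 1: a tensor identity.* Let $a_i$ and $a_i'$ be centered functions of the coordinates within a fixed distance $R$ of $i$. Suppose each of $S$ and $T$ has mutual distances above $4R$. Then a point of either set is within $2R$ of at most one point of the other. By independence, $\mathbb E[a^Sa'^T]$ vanishes unless this pairing is a perfect matching, and then it is the product of the matched covariances. So it equals the permanent of $(\mathbb Ea_ia_j')_{i\in S,j\in T}$ if $|S|=|T|$, and zero otherwise.

Define $\mathsf A,\mathsf A':\mathbb R^I\to L^2$ by $\mathsf At=\sum t_ia_i$ and $\mathsf A't=\sum t_ia_i'$. Let $\hat q_j$ be the symmetric $j$-tensor with entry $q_S/\sqrt{j!}$ at every ordering of $S$. Summing the permanents gives, for large $n$,
$$\Big\langle\sum_Sq_Sa^S,\sum_Sq_Sa'^S\Big\rangle=\sum_{j\le\ell}\langle\mathsf A^{\otimes j}\hat q_j,\mathsf A'^{\otimes j}\hat q_j\rangle.\tag{6}$$

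*Step 2: degree one.* Take a constant $\Lambda\ge\|F\|$ and put $M=\Lambda^{-1}\sum_{j<j_0}(\mathbb 1-F/\Lambda)^j$. Since $\Pi_I\preceq F/\gamma$,
$$\|(\mathbb 1-FM)\Pi_I\|^2\le\gamma^{-1}\max_{0\le t\le\Lambda}t(1-t/\Lambda)^{2j_0}\le\eta^2$$
for any given $\eta\in(0,1)$ and a large enough constant $j_0$.

Put $\zeta_i=(Mz)_i/(\sigma^2c^2)$, which involves only indices within $2j_0$ of $i$. Apply Lemma B1 to $c^2\zeta_i$, with $D\ge3$, and divide the resulting function by $c^2$ to obtain $w_i$. By (5), $w_i=(MFx)_i+O(c)$. Let $e_i=\mathbb Ew_i=O(c)$ and $\bar w_i=w_i-e_i$.

The functions $\bar w_i-(MFx)_i$ are centered and $O(c)$, and each is independent of all but $O(1)$ of the others. So the maps $\mathsf W$ and $\mathsf X$ associated with $(\bar w_i)$ and $(x_i)$ satisfy $\|\mathsf W-\mathsf X\|\le\sigma\eta+O(c)$.

*Step 3: products.* Set $\beta=\sum_Sq_S\prod_{i\in S}(\zeta_i-e_i)$. Since $R_n\to\infty$, we may apply Lemma B1 to one factor at a time. Using $\sum|q_S|=O(n^{\ell/2})$, we get
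$$\tilde q=\sum_Sq_S\bar w^S+O(n^{\ell/2}c^{D-2\ell}).$$
The error vanishes for a large constant $D$. By (6),
$$\Big\|\sum_Sq_S\bar w^S-q\Big\|_2^2=\sum_j\|(\mathsf W^{\otimes j}-\mathsf X^{\otimes j})\hat q_j\|^2\le C\eta^2+o(1),$$
with $C$ independent of $\eta$. Choosing $\eta$ small proves the first bound.

For the second, expand the products in $\beta$. The sets of size $s$ contribute to $\zeta^T$, with $|T|=j$, the coefficient $\sum_{S\supseteq T,|S|=s}q_S(-e)^{S\setminus T}$. By Cauchy–Schwarz, these coefficients have Euclidean norm at most $C|e|^{s-j}$, and $|e|=O(c\sqrt n)$. By (6), their contribution to $\|\beta\|_2$ is at most $Cc^{-2j}(c\sqrt n)^{s-j}$. Sum over $j\le s\le\ell$.

*Step 4: the larger space for kernel (1).* Here
$$e^{\Psi(x,z)}=\prod_i\big(1+\tan(cx_i/2)\tan(cz_i/2)\big)^2,\tag{7}$$
so $\nu_x$ is a product measure. Give each site two labels, with target variables $x_i$ and $x_i^2-\sigma^2$. Products of these over distinct sites, of total degree at most $\ell$, form an orthogonal basis of $\mathcal P_\ell$. Put
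$$\zeta_{i,1}=6z_i/(\pi c)^2,\qquad\zeta_{i,2}=180(z_i^2-\sigma^2)/(\pi c)^4 .$$
Expanding (7) gives $w_{i,a}:=\mathbb E_{\nu_x}\zeta_{i,a}=x_i^a+O(c^2)$, a function of $x_i$ alone. Steps 1 and 3 apply to sets of labels at distinct sites, with $\|\mathsf W-\mathsf X\|=O(c^2)$. In the norm bound, a label of degree two costs $O(c^{-4}+\sqrt n)=O((c^{-2}+c\sqrt n)^2)$, as required. ∎

Orthonormal product Legendre polynomials of bounded degree are uniformly bounded. Hence also $\|\beta\|_\infty\le Cn^{\ell/2}\|\beta\|_2\le n^C$.

## Appendix C: Proof of Theorem 1

Let $q$ be the projection of $\bar f$ onto $\mathcal P_\ell$. Fix $\delta>0$ and take $\beta$ and $\tilde q$ from Lemma B2. Constants may depend on $\delta$. The estimators do not, so we can let $\delta\to0$ after $n\to\infty$. In cases (a) and (b), $\|\beta\|_2=O(c^{-2\ell})$.

### C.1 Kernel ridge regression

Put $h(x)=\mathbb E_z[k(x,z)/k(0,z)]$ and $\bar h=\exp\mathbb E\log h$. Define
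$$g(x)=\bar h^{-1}\,\mathbb E_z\big[\beta(z)k(x,z)/k(0,z)\big]=\tilde q(x)h(x)/\bar h .$$
Since $nc^2=O(1)$, Lemma A gives $|\log k|=O(1)$ and $|\partial_i\log h|=O(1/n)$. Hence $|\log(h/\bar h)|\le n^{-1/4}$ outside a set of probability $2e^{-\sqrt n/C}$. As $\|\tilde q\|_\infty\le n^C$, we get $\|g-\tilde q\|_2\to0$. By the reproducing property, the RKHS norm satisfies
$$\|g\|_{\mathcal H}^2=\bar h^{-1}\mathbb E_z[\beta(z)g(z)/k(0,z)]=O(c^{-2\ell}).$$

Now run KRR on $P+1$ samples. Each leave-one-out residual equals the training residual divided by $\lambda[(K+\lambda)^{-1}]_{\mu\mu}$. This divisor is at least $\lambda/(1+\lambda)$, because $K_{\mu\mu}=1$. Compare the training objective with its value at $g$ and use exchangeability:
$$\mathbb E(\hat f(x)-y)^2\le(1+1/\lambda)^2\Big(\mathbb E(g(x)-y)^2+\frac{\lambda\|g\|_{\mathcal H}^2}{P+1}\Big).$$
Subtracting $\mathbb E(\bar f(x)-y)^2$ proves (a).

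### C.2 Reduction of (b) and (c) to approximation

With $N$ samples, $m$ features and labels bounded by $\tau$, the Forster–Warmuth estimator has expected squared risk within $2\tau^2m/N$ of the best linear predictor. This holds for every feature distribution (Forster and Warmuth, 2002; see Mourtada et al., 2021, Eqs. (4) and (9)).

For $\tau=(P/m)^{1/4}$ and $N=P-m$ this excess vanishes. Clipping changes $\bar f$ by at most $(\mathbb Ey^4)^{1/2}/\tau=o(1)$ in $L^2$. It therefore suffices to find $g\in\operatorname{span}(\varphi_j)$, depending on the centers, with
$$\mathbb E\|g-\tilde q\|_2^2\to0.\tag{8}$$

Write $Z(x)=\frac1m\sum_{j\le m}\varrho_x(x^j)$, so that $\varphi_j=\varrho_x(x^j)/(mZ)$. For fixed $x$, put $\xi(z)=\Psi(x,z)-\mathbb E_z\Psi(x,z)$. By (3), $\xi$ is sub-Gaussian with variance proxy $Cnc^4$. Also $\varrho_x=e^\xi/\mathbb Ee^\xi$ and $\mathbb Ee^\xi\ge1$.

### C.3 The case $nc^4=O(1)$

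Choose a constant $D$ with $nc^D\le c^{2\ell}$. Let $\mathcal W$ be the span of all products of at most $\ell-1$ monomials in $z$, each of degree at most $D$ and with indices within mutual distance $D$. Its dimension is $d=O(n^{\ell-1})$. Its monomials are closed under taking divisors, so it has an orthonormal basis of uniformly bounded product Legendre polynomials.

Replace $e^\xi$ by its Taylor polynomial of degree $\ell-1$, with error at most $|\xi|^\ell e^{|\xi|}$. Then truncate $\Psi$ at degree $D$, which changes $\xi$ by $O(nc^D)$. This shows that, uniformly in $x$,
$$\varrho_x-r_x\in\mathcal W\quad\text{for some }r_x\text{ with }\|r_x\|_4\le C(nc^4)^{\ell/2}.\tag{9}$$

Split the centers into two halves, with empirical means $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$. Let $\mathcal G$ be the event that $\hat{\mathbb E}_1w^2\ge\frac12\|w\|_2^2$ for all $w\in\mathcal W$.

The matrix Chernoff bound (Tropp, 2012) applies to an average of $N$ independent positive semidefinite $d\times d$ matrices with mean $\mathbb 1$ and norm at most $R$. It says that the least eigenvalue is below $1/2$ with probability at most $de^{-N/(8R)}$. Here $R=Cd$ and $m/d\gg n$, so $\Pr(\mathcal G)\to1$. Outside $\mathcal G$, set $g=0$.

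On $\mathcal G$, let $\hat\Pi$ be least-squares projection onto $\mathcal W$ using the first half. Define
$$U(x)=\mathbb E_z[\beta\,\hat\Pi\varrho_x]+\hat{\mathbb E}_2[\beta\,(\varrho_x-\hat\Pi\varrho_x)],\qquad g=U/Z .$$
The function $U$ is a linear combination of the values $\varrho_x(x^j)$ with coefficients independent of $x$. So $g\in\operatorname{span}(\varphi_j)$. Also $\|\hat\Pi\varrho_x\|_\infty\le C\sqrt d\max_j\varrho_x(x^j)$, which gives $|g|\le mn^C$.

Polynomials of bounded degree on the cube satisfy $\|\cdot\|_4\le C\|\cdot\|_2$, with $C$ independent of $n$ (Carbery and Wright, 2001). Thus $\|\hat\Pi r_x\|_4^2\le C\hat{\mathbb E}_1r_x^2$ on $\mathcal G$. Given the first half, $U(x)$ has mean $\tilde q(x)$, and $\varrho_x-\hat\Pi\varrho_x=r_x-\hat\Pi r_x$. By (9),
$$\mathbb E\big[1_{\mathcal G}(U(x)-\tilde q(x))^2\big]\le\frac Cm\|\beta\|_4^2\|r_x\|_4^2\le\frac Cm c^{-4\ell}(nc^4)^\ell=\frac{Cn^\ell}m .$$

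It remains to handle the denominator. Since $\mathbb E\varrho_x^2=O(1)$, we have $\mathbb E(Z-1)^2\le C/m$. Chernoff's method with $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\Pr(Z<1/2)\le e^{-m/C}$. When $Z\ge1/2$,
$$|g-\tilde q|\le2|U-\tilde q|+2|\tilde q||Z-1| .$$
Integrating over $x$ yields
$$\mathbb E\|g-\tilde q\|_2^2\le Cn^\ell/m+m^2n^Ce^{-m/C}+C\Pr(\mathcal G^c)\to0 .$$
This proves (b).

### C.4 The case $nc^4\ge1$

Now $\|\beta\|_\infty=O(n^\ell)$. Take $g=\sum_j\beta(x^j)\varphi_j$, so that $|g|\le\|\beta\|_\infty$.

Let $|\zeta|\le1$ and $T>0$. Split according to whether $\varrho_x\le T$, and bound the first part by its variance:
$$\mathbb E\Big|\frac1m\sum_j\zeta(x^j)\varrho_x(x^j)-\mathbb E_{\nu_x}\zeta\Big|\le\sqrt{T/m}+2\nu_x(\varrho_x>T).$$
Apply this to both terms of $g-\tilde q=(gZ-\tilde q)+g(1-Z)$. We obtain
$$\mathbb E(g(x)-\tilde q(x))^2\le Cn^{2\ell}\big(\sqrt{T/m}+\nu_x(\varrho_x>T)\big).\tag{10}$$

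By (3), the $i$th Doob martingale increment of $\xi$ is $c^2(Fx)_iz_i+O(c^3)$. It has conditional mean zero, so for bounded $t$ its conditional moment generating function is $1+\frac12t^2\sigma^2c^4(Fx)_i^2+O(c^5)$. Multiplying these gives
$$\log\mathbb Ee^{t\xi}=\tfrac12t^2V_x+O(nc^5),\qquad V_x=\sigma^2c^4|Fx|^2 .$$

Define $\theta>0$ by $(1+\theta)^3=1+\varepsilon$. We have $\mathbb EV_x=V$, and McDiarmid's inequality gives $V_x\le(1+\theta)V$ outside a set of probability $e^{-n/C}$. That set contributes $o(1)$ to (8). For all other $x$, Markov's inequality gives
$$\log\nu_x(\varrho_x>T)\le\log\mathbb E\varrho_x^{1+\theta}-\theta\log T\le\tfrac12\theta(1+\theta)^2V+O(nc^5)-\theta\log T .$$

Take $T=n^{3\ell/\theta}e^{(1+\varepsilon)V/2}$. Since $nc^5=o(V)$, the right side is eventually at most $-3\ell\log n$. If $m\ge Tn^{6\ell}$, then (10) is $O(n^{-\ell})$. This proves (c), with an exponent $C$ independent of $\delta$. ∎

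## Appendix D: Proof of Theorem 2

We first show that a few terms carry a constant share of the kernel sum. This gives every classifier a margin. We then show that a classifier with a margin cannot correlate with a fixed target.

### D.1 Integration by parts

The variable $\sigma^2c^4\langle Fx^\mu,Fx^\nu\rangle$ has mean $V\delta_{\mu\nu}$ and bounded differences $O(c^4)$. So, with probability at least $1-2P^2e^{-nc^2/C}=1-o(1)$,
$$\big|\sigma^2c^4\langle Fx^\mu,Fx^\nu\rangle-V\delta_{\mu\nu}\big|\le nc^5\quad\text{for all }\mu,\nu.\tag{11}$$
In D.1 and D.2 we fix such a training set. Expectations are over $x$, and all estimates are uniform in $b$.

Put $\Xi_\mu=c^2x^\top Fx^\mu$ and $\Xi^*=\max_\mu|\Xi_\mu|$. Since $\mathbb Ee^{tx_i}\le e^{\sigma^2t^2/2}$, each $\Xi_\mu$ is sub-Gaussian with variance proxy $(1+o(1))V$. With $\kappa=\sqrt{1-\varepsilon}$, a union bound gives
$$\mathbb E(\Xi^*-\kappa V)_+=o(V),\qquad\mathbb E\Xi^*\le C\sqrt{V\log2P}.\tag{12}$$

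Let $H:\mathbb R^P\to\mathbb R^P$ satisfy $\sum_{\mu,\nu}|\partial_\nu H_\mu|\le B$ and $\sum_{\mu,\nu,\nu'}|\partial_\nu\partial_{\nu'}H_\mu|\le B$. Evaluate it at the vector with entries $\Psi_\mu=\Psi(x,x^\mu)$. We claim
$$\mathbb E\sum_\mu\Xi_\mu H_\mu=V\,\mathbb E\operatorname{div}H+O(Bnc^5).\tag{13}$$

The left side is $\sum_i\mathbb Ex_iG_i$, with $G_i=c^2\sum_\mu(Fx^\mu)_iH_\mu$. Taylor expansion in $x_i$ gives $\mathbb Ex_iG_i=\sigma^2\mathbb E\partial_{x_i}G_i+O(\|\partial_{x_i}^2G_i\|_\infty)$. By (3), $\partial_{x_i}^2G_i=O(Bc^5)$ and
$$\partial_{x_i}G_i=c^4\sum_{\mu,\nu}(Fx^\mu)_i(Fx^\nu)_i\,\partial_\nu H_\mu+O(Bc^5).$$
Summing over $i$ and using (11) proves (13).

### D.2 Every classifier has a margin

We may assume $b\ne0$ and discard the indices with $b_\mu=0$. For $\theta\in(0,1]$, define probability weights and two statistics:
$$p_\mu\propto\big(|b_\mu|\,k(0,x^\mu)\,e^{\Psi_\mu}\big)^\theta,\qquad N_\theta=\sum_\mu s_\mu p_\mu,\qquad Q_\theta=\sum_\mu p_\mu^2,$$
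where $s_\mu=\operatorname{sign}b_\mu$. Then $h_b=\operatorname{sign}N_1$.

As functions of $(\Psi_\nu)$, the weights satisfy $\partial_\nu p_\mu=\theta p_\mu(\delta_{\mu\nu}-p_\nu)$. The first and second derivatives of $p_\mu$ therefore have absolute sums at most $2\theta p_\mu$ and $6\theta^2p_\mu$. So each field $H$ below satisfies (13) with $B$ independent of $P$ and $b$. In this subsection $\theta=1$, and we omit it.

Fix a small $\delta>0$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\delta]$ and $0$ on $[2\delta,1]$, with $|\chi'|\le2/\delta$. For $H_\mu=\chi(Q)p_\mu$,
$$\operatorname{div}H=\chi(Q)(1-Q)+2\chi'(Q)\Big(\sum_\mu p_\mu^3-Q^2\Big)\ge\chi(Q)-C\sqrt\delta,$$
because $|\sum p_\mu^3-Q^2|\le Q^{3/2}$. By (12), the left side of (13) is at most $\kappa V\mathbb E\chi(Q)+o(V)$. Hence
$$\Pr(Q\le\delta)\le\frac{C\sqrt\delta}{1-\kappa}+o(1).\tag{14}$$

Next fix a small $\tau>0$. Let $\phi_\tau$ be smooth and nondecreasing, equal to $t/(2\tau)$ for $|t|\le\tau$ and to $\operatorname{sign}t$ for $|t|\ge2\tau$, with $\phi_\tau'\le1/\tau$. For $H_\mu=\phi_\tau(N)s_\mu p_\mu$,
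$$\operatorname{div}H=\phi_\tau'(N)\sum_\mu p_\mu^2(1-s_\mu N)+\phi_\tau(N)\sum_\mu s_\mu p_\mu(1-p_\mu)\ge\frac{Q}{4\tau}1_{|N|\le\tau}-1 .$$
The left side of (13) is at most $\mathbb E\Xi^*\le V$ for large $n$. Therefore $\mathbb E[Q1_{|N|\le\tau}]\le8\tau+o(1)$. Combining this with (14) at $\delta=\tau^{2/3}$ gives $\Pr(|N|\le\tau)\le C\tau^{1/3}+o(1)$. Applying this bound at $2\tau$, we get
$$\sup_b\|h_b-\phi_\tau(N_1)\|_2\le C\tau^{1/6}+o(1).\tag{15}$$

### D.3 Smooth scores are uncorrelated with the target

Expand $f-\mathbb Ef=\sum_jf_je_j$ in the nonconstant orthonormal Neumann eigenfunctions of the Laplacian on the cube. These are products of cosines, with eigenvalues $\lambda_j\ge1/4$. Put $v=\sum_jf_j\nabla e_j/\lambda_j$. Then $\mathbb E|v|^2\le4$, and $\operatorname{Cov}(f,G)=\mathbb E[v\cdot\nabla G]$ for smooth $G$. If $f$ depends on $J$ coordinates, then $v$ has at most $J$ nonzero components.

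Put
$$Y_\mu=v(x)\cdot\big(\nabla_x\Psi(x,x^\mu)-\mathbb E_z\nabla_x\Psi(x,z)\big).$$
Since $\sum_\mu p_\mu(s_\mu-N_\theta)=0$,
$$|v\cdot\nabla N_\theta|=\theta\Big|\sum_\mu p_\mu(s_\mu-N_\theta)Y_\mu\Big|\le2\theta\max_{\mu\le P}|Y_\mu| .$$
The right side does not involve $b$.

Now fix $x$ and average over the unconditioned training set. By (4) and McDiarmid's inequality, $Y_\mu$ is sub-Gaussian with variance proxy $Cc^4|v(x)|^2$. By (3), also $|Y_\mu|\le Cc^2\sqrt J\,|v(x)|$. So, for smooth $\phi$,
$$\mathbb E\sup_b|\operatorname{Cov}(f,\phi(N_\theta))|\le C\|\phi'\|_\infty\,\theta c^2\sqrt{\min(J,\log2P)}.\tag{16}$$

### D.4 Conclusion

Training sets that violate (11) contribute $o(1)$. If $c^4\min(J,\log2P)\to0$, combine (15) with (16) at $\theta=1$, and let $n\to\infty$ and then $\tau\to0$. This proves case (ii).

In case (i), choose $W$ with $\log2P\ll W\ll\sqrt n$. For those $n$ with $V\le W$, we have $c^4\log2P=O(W^2/n)\to0$, and the same argument applies.

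For the other $n$, take $\theta=\sqrt{W/V}$ and $H_\mu=p_\mu$ in (13). Here $B=O(\theta)$ and $\operatorname{div}H=\theta(1-Q_\theta)$. By (12),
$$\mathbb E(1-Q_\theta)\le C\sqrt{\log(2P)/W}+O(c)\to0 .$$

If $Q_\theta>1/2$, the largest weight is at least $Q_\theta$. That weight only grows as $\theta$ increases to $1$, so the sign attached to it is $h_b$. This gives $|N_\theta-h_b|\le4(1-Q_\theta)$, and the same bound is trivial when $Q_\theta\le1/2$. Hence $\sup_b\|N_\theta-h_b\|_2\to0$.

Finally, (16) with $\phi(t)=t$ is $O\big(\sqrt{W\log(2P)/n}\big)=o(1)$. ∎

## Appendix E: Proof of Proposition 4

Call a training input $z$ positive if $|z_i-1|\le1/n$ for all $i\le J$, and negative if $|z_i+1|\le1/n$ for all $i\le J$. Each type has probability $(\pi n)^{-J}$. So with probability tending to one there are at least $m=n^J$ inputs of each type. Give the first $m$ of each type the coefficients $\pm1/k(0,x^\mu)$, and give all other inputs coefficient zero.

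Let $Y=\Psi_{>J}(x,z)$ be the contribution of the last $n-J$ coordinates to the logarithm of (7). Let $Z_\pm$ be the sum of $e^Y$ over the selected inputs of each type. Their last $n-J$ coordinates are still independent and uniform. By (7), $h_b$ is the sign of
$$4\sum_{i\le J}\operatorname{artanh}\big(\tan(cx_i/2)\tan(c/2)\big)+\log(Z_+/Z_-)+O(Jc^2/n).$$
The summands are odd in $x_i$, so the first term is $c^2\sum_{i\le J}x_i+O_{\Pr}(c^4\sqrt J)$. By the central limit theorem, it suffices to prove
$$\log(Z_+/Z_-)=o_{\Pr}(c^2\sqrt J).$$

Since $\alpha<1/8$, we have $c^2\sqrt J\to\infty$ and $\log m=o(V)$. Apply (14) to the last $n-J$ coordinates. It shows that $\log Z_\pm$ is within $O_{\Pr}(1)$ of the largest $Y$ of that type. It remains to compare the two maxima.

Fix $x$ with no zero coordinate, and write $s=\tan(cx_i/2)$ and $t=\tan(cz_i/2)$. The variable $u=\log(1+st)$ has density proportional to $e^u/(1+t^2)$ on an interval. As a function of $u$, we have $t'=t''=e^u/s$. For small $c$ we have $|t|=O(c)$ and $|t'|\ge1$, so
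$$\big(\log(1+t^2)\big)''=\frac{2(1-t^2)}{(1+t^2)^2}t'^2+\frac{2t}{1+t^2}t'\ge0 .$$
Thus $u$ has a log-concave density. So does $Y$, which is twice a sum of independent such variables. Its survival function is then log-concave, and $G(t)=-\log\Pr(Y-\mathbb EY>t)$ is convex.

By McDiarmid's inequality, $G(t)\ge t^2/(CV)$ for $t>0$, and $G(-C\sqrt V)\le1$. The variable $G(Y-\mathbb EY)$ is standard exponential. Therefore $G$ equals $\log m+O_{\Pr}(1)$ at both centered maxima. By convexity, with probability tending to one its slope between them is at least $\sqrt{\log m/(CV)}$. The maxima thus differ by
$$O_{\Pr}\big(\sqrt{V/\log m}\big)=O_{\Pr}\big(c^2\sqrt{J/\log n}\big)=o_{\Pr}(c^2\sqrt J).\qquad∎$$
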